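# Phase Cohesiveness of Power Systems and Kuramoto Oscillators under Designed Fluctuations: Limits on Mean Power Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuating power injections are usually studied as a threat to synchronization. We ask instead which mean injections a network can carry cohesively when zero-mean fluctuations may be designed freely at every bus. We use the lossless first-order model with real-valued angles and a fixed angle bound $\gamma\in(0,\pi)$, imposed either across lines or between all pairs of buses. With constant injections, the power admitted by these two notions of cohesiveness can differ by an unbounded factor. With fluctuations, we prove that the worst factor over all networks lies between $24/\gamma^2-4$ and $24/\gamma^2+1$. Under either notion, the largest fraction of the cut capacity available on every $n$-bus network is $(\pi m+o(1))/\ln n$, where $m$ is the depth of the solution of a Monge–Ampère equation on a circular segment. On planar networks, a fraction independent of $n$ is available. We also determine, with its leading constant, the largest gain over constant injections under the line-wise notion. It grows linearly in $n$.

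## I. Introduction

A power network moves energy through differences between its bus angles, and it operates securely only while these differences remain moderate. For lossless networks of droop-controlled inverters, frequency-dependent loads or over-damped generators, the angles obey a non-uniform Kuramoto model and the security requirement is called phase cohesiveness [1], [2]. Two versions are in use. *All-pair* cohesiveness bounds the angle difference between any two buses. *Line-wise* cohesiveness bounds it only across lines.

For constant injections, the existence of a cohesive solution is a question about the power flow equation. It has been studied through linear tests [3], convex optimization [4], [6] and error bounds for approximate flows [5]. For time-varying injections, [7] treats all-to-all networks. Zhu and Hill [1] treat general networks. They split the injection into a schedule and a disturbance, assume that the schedule solves the power flow equation, and obtain one sufficient condition for each notion of cohesiveness. They propose the line-wise notion for this setting because it can be less conservative.

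This leaves a converse question. *What does each notion of cohesiveness require of the schedule once injections may fluctuate around it, and how much weaker is the line-wise requirement?* The schedule turns out not to need a cohesive power flow solution. It only has to lie in the convex hull of the injections that have one, so the problem is to measure this hull.

That zero-mean forcing can be useful is familiar from vibrational control [8] and ratchet transport [9]. It is also known that AC injection regions can be nonconvex [10], and [11] studies their convex hulls for trees and lossless cycles. The convexity of the region considered here, with line angles at most $\pi/2$, is listed as open in [6, Remark 7]. The closest mathematical precedents concern acyclic digraphs [12] and triangular truncation [13], and are discussed in Remark 5.1.

Our contributions are as follows. All concern designed disturbances acting at every bus, real-valued angles and a fixed bound $\gamma\in(0,\pi)$. First, the two notions of cohesiveness admit the same schedules up to a factor independent of the network, and we determine the best factor within an additive constant. Second, we find the sharp asymptotic margin under which the cut condition guarantees that some zero-mean disturbance produces a cohesive solution. The margin is logarithmic in the number of buses and is the same for both notions. Third, we find the sharp asymptotic gain of fluctuating over constant injections for the line-wise notion. In particular, the region in [6] is not convex in general. Finally, we remove the logarithm for planar and bounded-degree networks.

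Section II formulates the problem. Section III gives a motivating example and characterizes the admissible schedules. Section IV develops a travelling-wave framework, which Section V applies to prove the main theorems. Section VI treats sparse networks, Section VII evaluates the constants, and Section VIII concludes.

***Notations.*** A *network* is a connected undirected graph on $n\ge2$ buses with line weights $a_{ij}=a_{ji}>0$. We set $a_{ij}=0$ where there is no line. Its incidence matrix is $B$, the diagonal matrix of line weights is $A_v$, and $B_c$ is the incidence matrix of the complete graph on the same buses. The all-ones vector is $e_n$. Scalar functions act entrywise on vectors, $\operatorname{sinc}x=\sin x/x$, $\mathbb E$ denotes expectation, and $\mathrm i$ is the imaginary unit. We identify $\mathbb C$ with $\mathbb R^2$.

## II. System Model and Problem Formulation

Following [1], we consider

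$$
D\dot\theta=p_o+p(t)-\Phi(\theta),\qquad \Phi(\theta)=BA_v\sin(B^{T}\theta), \tag{1}
$$

where $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_i>0$. The *schedule* $p_o$ is constant and satisfies $e_n^Tp_o=0$. The disturbance $p$ is called *zero-mean* if it is bounded and measurable and $T^{-1}\int_0^Tp\,dt\to0$ as $T\to\infty$. Angles are taken in $\mathbb R^n$, so their differences sum to zero around every cycle.

Throughout, $\gamma\in(0,\pi)$ is fixed and $h=\gamma/2$. The all-pair and line-wise cohesive sets are

$$
\Delta_c=\{\theta:\|B_c^T\theta\|_\infty\le\gamma\},\qquad \Delta_l=\{\theta:\|B^T\theta\|_\infty\le\gamma\}.
$$

The subscript $*$ stands for either $c$ or $l$.

**Definition 2.1** (Sustainable Schedules). The set $\mathcal M_*$ consists of the schedules $p_o$ for which, under some zero-mean disturbance, (1) has a solution that stays in $\Delta_*$ for all $t\ge0$.

Such a solution has bounded frequencies, so it is synchronized in the sense of [1]. We compare $\mathcal M_*$ with

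$$
\mathcal S_*=\Phi(\Delta_*),\qquad \mathcal C=\{BA_vu:\|u\|_\infty\le1\}.
$$

When $p\equiv0$, (1) is a gradient system, and by LaSalle's principle it has a solution staying in $\Delta_*$ exactly when $p_o\in\mathcal S_*$. By the max-flow min-cut theorem, $\mathcal C$ consists of the schedules that meet the *cut condition*: the net injection into any set of buses is at most the total weight of the lines leaving it.

Our objective is to determine three quantities:

- $R$, the infimum of the factors $r>0$ with $\mathcal M_l\subseteq r\mathcal M_c$ on every network;
- $\rho_{n,*}$, the largest $\rho\ge 0$ with $\rho\,\mathcal C\subseteq\mathcal M_*$ on every $n$-bus network;
- $G_n$, the infimum of the factors $r>0$ with $\mathcal M_l\subseteq r\mathcal S_l$ on every $n$-bus network.

**Remark 2.1.** The conditions in [1] protect against every sufficiently small disturbance. Definition 2.1 asks for one favorable disturbance, which need not be small. Thus an inner bound on $\mathcal M_*$ is a design result, while an outer bound is a necessary condition that no zero-mean disturbance can evade.

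## III. A Motivating Example and Sustainable Schedules

### A. Transfer without a Mean Angle Gradient

Let $\chi(k)=0,1,-1$ for $k\equiv0,1,2\pmod 3$, respectively, and put

$$
\beta=\tfrac13(2\sin h-\sin 2h)=\tfrac23\sin h\,(1-\cos h). \tag{2}
$$

**Example 3.1.** Consider a *chain* of buses $0,\dots,N$ joined by unit lines. Adding a tie line of weight $a$ between its ends gives a *ring*. A *transfer* $f$ is the schedule that injects $f$ at bus $0$ and withdraws it at bus $N$.

At a cohesive equilibrium, all unit lines carry the same flow $\phi$. If $\phi>0$, each of their angles is at least $\phi$, so $N\phi\le\theta_0-\theta_N$. Hence the transfers in $\mathcal S_c$ on the chain, and in $\mathcal S_l$ on the ring, satisfy respectively

$$
f\le\gamma/N,\qquad f\le\gamma/N+a. \tag{3}
$$

On the chain, the transfer $\sin\gamma$ belongs to $\mathcal S_l$. The two notions of cohesiveness therefore differ by an unbounded factor for constant injections.

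Now let $3$ divide $N$, and spend equal time in the three states

$$
\theta^{(k)}_j=h\,\chi(k-j),\qquad k=0,1,2,
$$

all of which lie in $\Delta_c$. Every unit line sees the angles $h,h,-2h$, and the tie line sees the angle zero. The mean of $\Phi$ is the transfer $\beta$, however long the chain is.

### B. Characterization of Sustainable Schedules

The next lemma turns such averages into solutions of (1).

**Lemma 3.1.** The following hold on every network.

- **A.** $\mathcal M_*=\operatorname{conv}\mathcal S_*$. This set is compact, symmetric about the origin, independent of $D$, and contained in $\mathcal C$.
- **B.** If $p_o\in s\mathcal M_*$ with $0\le s<1$, some periodic zero-mean disturbance produces a periodic solution $\theta^\star(t)\in\Delta_*$ with $\theta^\star(0)=0$. Its frequencies can be made arbitrarily small.
- **C.** If also $\gamma<\pi/2$, then under this disturbance every solution with $\|B_c^T\theta(0)\|_\infty<\pi-2\gamma$ converges exponentially to $\theta^\star(t)+ce_n$ for some constant $c$.

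**Proof:** See Appendix. ∎

## IV. Travelling-Wave Framework

Example 3.1 sends a wave along the chain. On a general network, we give each bus its own offset in a common waveform. Averaging then replaces the sine coupling by another function of the offsets.

Let $\mathcal Q_n$ be the convex hull of the matrices $[\sin(\theta_i-\theta_j)]_{i,j}$ with $\theta\in\Delta_c$. It is compact and symmetric about the origin.

**Definition 4.1.** An odd continuous function $g:\mathbb R\to\mathbb R$ is *realizable* if $[g(x_i-x_j)]_{i,j}\in\mathcal Q_n$ for every $n$ and every $x\in\mathbb R^n$.

By Lemma 3.1, a realizable $g$ satisfies

$$
BA_v\,g(B^Tx)\in\mathcal M_c\quad\text{for every network and every }x. \tag{4}
$$

If the $g_k$ are realizable, $\lambda_k\in\mathbb R$ and $\sum_k|c_k|\le1$, then $\sum_kc_kg_k(\lambda_kt)$ is realizable. This follows from the stated properties of $\mathcal Q_n$.

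Let $K=\operatorname{conv}\{e^{\mathrm ix}:|x|\le h\}$, a circular segment. A *waveform* is a measurable $2\pi$-periodic function $F:\mathbb R\to K$. In terms of its Fourier coefficients, set $b_k=|\hat F(k)|^2-|\hat F(-k)|^2$ and

$$
g_F(t)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Im}\big(\overline{F(s)}F(s+t)\big)\,ds=\sum_{k\ge1}b_k\sin kt. \tag{5}
$$

Let $\tau$ be the $2\pi$-periodic function that interpolates linearly between the values $\tau(2\pi k/3)=\chi(k)$. Thus $\tau(t)=3t/(2\pi)$ for $|t|\le2\pi/3$.

**Lemma 4.1.** The function $g_F$ is realizable for every waveform $F$. The functions $\beta\tau(t)$ and $(\beta/\sqrt3)\sin t$ are realizable.

**Proof:** See Appendix. ∎

To identify the best waveform, we use the following classical result [15], [16]. On a compact convex planar set with nonempty interior, there is a unique continuous convex function $v$, smooth in the interior, such that

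$$
\det\nabla^2v=1\ \text{ in the interior},\qquad v=0\ \text{ on the boundary}. \tag{6}
$$

Let $v$ be this solution on $K$, and define its depth $m=m(\gamma)=-\min_Kv$.

**Lemma 4.2.** The depth $m$ has the following properties.

- **A.** Every waveform satisfies $\sum_{k\ge1}(1-\nu^k)b_k\le2m$ for all $\nu\in[0,1)$.
- **B.** Some waveform satisfies $\sum_{k\ge1}b_k=2m$.
- **C.** $0.3\,\beta\le m\le0.75\,\beta$.

**Proof:** See Appendix. ∎

## V. Cohesiveness and Mean Power Transfer

We need one more lemma, which describes the best linear approximation of the sine.

**Lemma 5.1.** There is a unique $t_\star\in(0,\gamma)$ with $(t_\star+\gamma)\cos t_\star=\sin t_\star+\sin\gamma$. Put $\alpha=\cos t_\star\in(0,1)$ and $\varepsilon=\alpha\gamma-\sin\gamma$. Then

$$
|\sin t-\alpha t|\le\varepsilon\quad\text{for }|t|\le\gamma, \tag{7}
$$

and $\sin t-\alpha t=\varepsilon$ at $t=t_\star$ and at $t=-\gamma$. Moreover, $\beta\le\varepsilon\le\gamma^3/24$.

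**Proof:** See Appendix. ∎

### A. Comparison of the Two Notions of Cohesiveness

**Theorem 5.1.** Consider (1) with $\gamma\in(0,\pi)$. On every network,

$$
\mathcal M_c\subseteq\mathcal M_l\subseteq\Big(\frac{24}{\gamma^2}+1\Big)\mathcal M_c .
$$

The factor is optimal within an additive constant, since $R\ge24/\gamma^2-4$.

**Proof:** The first inclusion follows from $\Delta_c\subseteq\Delta_l$. For the second, expand $\sin t-(t/\gamma)\sin\gamma$ in a sine series on $[-\gamma,\gamma]$. This shows that $\sin t$ agrees on that interval with

$$
g(t)=\sin\gamma\;\tau\Big(\frac{2\pi t}{3\gamma}\Big)+\sum_{k\ge1}c_k\sin\frac{k\pi t}{\gamma},\qquad c_k=\frac{(-1)^{k+1}\,2\gamma^2\sin\gamma}{k\pi(k^2\pi^2-\gamma^2)}.
$$

By Lemma 4.1, $g/R_0$ is realizable, where

$$
R_0=\frac{\sin\gamma+\sqrt3\sum_k|c_k|}{\beta}.
$$

For $x\in\Delta_l$, (4) gives $\Phi(x)=BA_vg(B^Tx)\in R_0\mathcal M_c$. Taking convex hulls yields $\mathcal M_l\subseteq R_0\mathcal M_c$.

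It remains to bound $R_0$. By (2), $\sin\gamma/\beta=\frac32\csc^2(\gamma/4)-3$. The function

$$
\csc^2x-x^{-2}=\sum_{k\ne0}(x-k\pi)^{-2}
$$

is even and convex on $(-\pi,\pi)$, so it increases on $(0,\pi)$. Comparison with the value at $\gamma=\pi$ gives

$$
\frac{\sin\gamma}{\beta}\le\frac{24}{\gamma^2}-\frac{24}{\pi^2}=\frac{24(\pi^2-\gamma^2)}{\pi^2\gamma^2}.
$$

Since $k^2\pi^2-\gamma^2\ge k^2(\pi^2-\gamma^2)$, we obtain, with $\zeta(3)=\sum_k k^{-3}$,

$$
R_0\le\frac{\sin\gamma}{\beta}\Big(1+\frac{2\sqrt3\,\zeta(3)\gamma^2}{\pi(\pi^2-\gamma^2)}\Big)\le\frac{24}{\gamma^2}-\frac{24}{\pi^2}+\frac{48\sqrt3\,\zeta(3)}{\pi^3}<\frac{24}{\gamma^2}+1 .
$$

For the lower bound, take the chain of Example 3.1 and suppose that the transfer $f$ lies in $\mathcal M_c$. Injections determine line flows on a tree. Hence some random $\theta\in\Delta_c$ has $\mathbb E\sin(\theta_j-\theta_{j+1})=f$ for every $j$. Summing (7) over the lines gives

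$$
Nf\le N\varepsilon+\alpha\,\mathbb E(\theta_0-\theta_N)\le N\varepsilon+\gamma.
$$

The transfer $\sin\gamma$ lies in $\mathcal M_l$. Letting $N\to\infty$, we conclude that

$$
R\ge\frac{\sin\gamma}{\varepsilon}\ge\frac{24\sin\gamma}{\gamma^3}\ge\frac{24}{\gamma^2}-4. \qquad ∎
$$

### B. A Sharp Cut Criterion

**Theorem 5.2.** Consider (1) with fixed $\gamma\in(0,\pi)$, and let $m$ be the depth of the solution of (6) on $K$.

- **A.** For every $n\ge2$, $\rho_{n,c}=\rho_{n,l}=:\rho_n$.
- **B.** As $n\to\infty$,
$$
\rho_n=\frac{\pi m+o(1)}{\ln n}.
$$

**Proof:** Define

$$
r_n=\max_{Q\in\mathcal Q_n}\min_{i>j}Q_{ij}\in[0,1].
$$

*Statement A.* We show that both constants equal $r_n$. Given a network and $y\in\mathbb R^n$, label the buses so that $y_1\le\dots\le y_n$. Take a random $\theta\in\Delta_c$ attaining $r_n$. Then

$$
y^T\mathbb E\Phi(\theta)=\sum_{i>j}a_{ij}(y_i-y_j)\,\mathbb E\sin(\theta_i-\theta_j)\ge r_n\sum_{i>j}a_{ij}|y_i-y_j|=r_n\max_{q\in\mathcal C}y^Tq .
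$$

The support function of $\mathcal M_c$ thus dominates that of $r_n\mathcal C$. Hence $r_n\le\rho_{n,c}\le\rho_{n,l}$.

Conversely, let $w_{ij}>0$, $i>j$, have sum one. On the complete graph with $a_{ij}=w_{ij}/(i-j)$ we have $\Delta_l=\Delta_c$. Comparing support functions at $y_i=i$ gives

$$
\rho_{n,l}\le\max_{Q\in\mathcal Q_n}\sum_{i>j}w_{ij}Q_{ij}.
$$

By continuity and the minimax theorem, the infimum of the right side over $w$ is $r_n$.

*Lower bound in Statement B.* Fix $\eta>0$. The Fejér means of the waveform in Lemma 4.2.B take values in $K$ and converge in $L^2$. Hence there is a trigonometric polynomial waveform $F$ with

$$
\int_0^\infty g_F(t)\frac{dt}{t}=\frac\pi2\sum_kb_k>\pi m-\eta .
$$

Choose $T>1$ such that the integral over $[t_1,t_2]$ exceeds $\pi m-\eta$ whenever $0<t_1\le1/T$ and $t_2\ge T$.

Let $\lambda$ have density $1/(\lambda\ln(nT^2))$ on $[1/(nT),T]$. By Lemma 4.1 and convexity, the matrix $[\mathbb E\,g_F(\lambda(i-j))]_{i,j}$ lies in $\mathcal Q_n$. For $1\le k<n$,

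$$
\mathbb E\,g_F(\lambda k)=\frac1{\ln(nT^2)}\int_{k/(nT)}^{kT}g_F(t)\frac{dt}t\ge\frac{\pi m-\eta}{\ln(nT^2)} .
$$

Since $T$ does not depend on $n$ and $\eta$ is arbitrary, $\liminf r_n\ln n\ge\pi m$.

*Upper bound in Statement B.* Take a finitely supported random $\theta\in\Delta_c$ attaining $r_n$. Shift each outcome so that $|\theta_j|\le h$ for all $j$. Define a random waveform by

$$
F(s)=e^{\mathrm i\theta_j}\quad\text{for }\ 2\pi(j-1)/n\le s<2\pi j/n .
$$

Let $0<t<\pi$. For $0\le s<2\pi-t$, the integrand in (5) has nonnegative expectation, and this expectation is at least $r_n$ if $t\ge2\pi/n$. For the remaining $s$ it is at least $-1$. Therefore

$$
\mathbb E\,g_F(t)\ge r_n\mathbf 1_{\{t\ge2\pi/n\}}-t/\pi . \tag{8}
$$

Fix $\nu\in(0,1)$ and introduce the kernel

$$
P_\nu(t)=\cot\frac t2-2\sum_{k\ge1}\nu^k\sin kt=\frac{(1-\nu)^2\cot(t/2)}{1-2\nu\cos t+\nu^2}.
$$

It is positive on $(0,\pi)$ and satisfies $\pi^{-1}\int_0^\pi P_\nu(t)\sin kt\,dt=1-\nu^k$. A step waveform has $b_k=O(k^{-2})$, while $\int_0^\pi P_\nu|\sin kt|\,dt=O(\ln(k+1))$. We may therefore integrate (5) term by term. Lemma 4.2.A and (8) give

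$$
2m\ge\frac1\pi\int_0^\pi P_\nu\,\mathbb Eg_F\,dt\ge\frac{r_n}{\pi}\int_{2\pi/n}^\pi P_\nu\,dt-\frac1{\pi^2}\int_0^\pi tP_\nu\,dt .
$$

For fixed $\nu$, the function $P_\nu(t)-2/t$ is bounded, so $\int_{2\pi/n}^\pi P_\nu\,dt=2\ln n+O(1)$. Since $t\cot(t/2)\le2$, we also have

$$
\int_0^\pi tP_\nu\,dt\le2\pi\,\frac{1-\nu}{1+\nu}.
$$

Thus $\limsup r_n\ln n\le\pi m+1-\nu$. Letting $\nu\to1$ completes the proof. ∎

**Remark 5.1.** The order $1/\ln n$ has known analogues. Charikar, Makarychev and Makarychev [12] obtain it for the cut norm of acyclic digraphs. The norm of the triangular sign matrix as a Hadamard multiplier is asymptotic to $(2/\pi)\ln n$ [13], which corresponds to replacing $K$ by the unit disk, where $m=1/2$. The new point is the exact constant under a cohesiveness constraint. For comparison, (3) shows that constant injections may reach only a fraction $O(1/n)$ of $\mathcal C$.

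### C. Gain over Constant Injections

**Theorem 5.3.** Consider (1) with fixed $\gamma\in(0,\pi)$, and let $\varepsilon$ be as in Lemma 5.1. As $n\to\infty$,

$$
G_n=(1+o(1))\,\frac{\varepsilon}{\gamma}\,n .
$$

Rings attain this gain asymptotically.

**Proof:** For the lower bound, take the ring of Example 3.1 with $N=n-1$ and $a=n^{-2}$. Let $k$ be an integer nearest to $Nt_\star/(t_\star+\gamma)$. Give $k$ unit lines the angle $-\gamma$ and the others the angle $t_\star$. The sum $\Sigma$ of these angles satisfies $|\Sigma|\le(t_\star+\gamma)/2\le\gamma$, so the state lies in $\Delta_l$.

Average over the cyclic shifts of this assignment among the unit lines. By Lemma 5.1, $\mathcal M_l$ then contains the transfer

$$
f=\varepsilon+\alpha\Sigma/N+a\sin\Sigma=\varepsilon+O(1/n).
$$

By (3), $G_n\ge f/(\gamma/N+a)=(1+o(1))\,\varepsilon n/\gamma$.

For the upper bound, take any $n$-bus network and any $q\in\mathcal M_l$. Lemma 3.1 and (7) give

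$$
q=BA_v(\alpha B^T\bar\theta+u)\quad\text{with }\bar\theta\in\Delta_l,\ \|u\|_\infty\le\varepsilon .
$$

Fix $\eta\in(0,1)$ and put

$$
s=\frac{(1-\eta)\gamma}{n\varepsilon},\qquad r=\Big(1-\frac\eta2\Big)\gamma,\qquad w=s\alpha B^T\bar\theta .
$$

For each line $e$, let $\psi_e(t)=\sin(w_e+t)-w_e-su_e$. We claim that, for $n$ large in terms of $\gamma$ and $\eta$ only, $r+s\gamma\le\gamma$ and

$$
\psi_e(t)>0>\psi_e(-t)\quad\text{for }r/n\le t\le r . \tag{9}
$$

Indeed, $|w_e|\le s\gamma=O(1/n)$, so $w_e+t\in[-\pi/2,\pi]$ for these $t$. On that interval the sine first increases and then decreases. Hence the minimum of $\psi_e$ over $[r/n,r]$ occurs at an endpoint. There,

$$
\psi_e(r/n)\ge\frac{\eta\gamma}{2n}-O(n^{-3})>0,\qquad \psi_e(r)=\sin r+O(1/n)>0 .
$$

The other inequality in (9) follows by reversing signs.

Now minimize the energy function

$$
U(\xi)=\sum_ea_e\int_0^{(B^T\xi)_e}\psi_e(t)\,dt
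$$

over $\{\xi:\|B_c^T\xi\|_\infty\le r\}$, which is compact modulo $e_n$. Suppose that a minimizer has $\|B_c^T\xi\|_\infty=r$. Its sorted entries then contain a gap larger than $r/n$. Lowering all entries above the gap by the same small amount preserves the constraint. At least one line crosses the gap, so this strictly decreases $U$ by (9), a contradiction.

The minimizer is therefore interior, and

$$
0=\nabla U(\xi)=\Phi(s\alpha\bar\theta+\xi)-sq .
$$

The line angles of $s\alpha\bar\theta+\xi$ are at most $s\gamma+r\le\gamma$ in absolute value. Hence $sq\in\mathcal S_l$ and $G_n\le1/s$. Letting $\eta\to0$ proves the theorem. ∎

## VI. Extension to Sparse Networks

The extremal networks in the proof of Theorem 5.2 are complete graphs, whereas power networks are sparse. An *acyclic $k$-colouring* is a proper colouring of the buses with $k$ colours in which any two colour classes induce a forest. Every planar graph has one with $k=5$ [19]. A graph of maximum degree $d$ has one with $k=d^2+1$, obtained by greedily giving distinct colours to buses at distance at most two.

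**Theorem 6.1.** Consider (1) with $\gamma\in(0,\pi)$ on a network that has an acyclic $k$-colouring. Then

$$
(\beta/k)\,\mathcal C\subseteq\mathcal M_c\subseteq\mathcal M_l\subseteq\mathcal C .
$$

In particular, $(\beta/5)\,\mathcal C\subseteq\mathcal M_c$ on every planar network.

**Proof:** Only the first inclusion needs proof. Let $\|u\|_\infty\le1$, take the colours in $\mathbb Z_k$, and fix $c\in\mathbb Z_k$. Group the buses according to the set $\{b,c-b\}$ that contains their colour. Each group induces a forest. A line lies inside a group exactly when the colours of its ends sum to $c$.

Line differences can be prescribed freely on a forest. Hence some $x$ has $(B^Tx)_e=2\pi u_e/3$ on all lines inside groups. Add to $x$ an independent shift on each group, uniform on $[0,2\pi]$. Then $\mathbb E\,\beta\tau((B^Tx)_e)$ equals $\beta u_e$ inside groups and zero on all other lines.

Each line lies inside a group for exactly one $c$. Averaging over $c$ and applying (4) gives $(\beta/k)BA_vu\in\mathcal M_c$. ∎

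## VII. Numerical Illustration

The table evaluates the formulas above. Its last column is the least chain length $N$ for which the mean transfer $\beta$ exceeds the static bound $\gamma/N$.

| $\gamma$ | $\beta$ | Interval containing $R$ | $N$ |
|---|---|---|---|
| $\pi/6$ | 0.00588 | $[83.5,\ 88.6]$ | 90 |
| $\pi/3$ | 0.0447 | $[17.8,\ 22.9]$ | 24 |
| $\pi/2$ | 0.138 | $[5.7,\ 10.8]$ | 12 |

For $\gamma=\pi/2$, consider the ring with $N=30$ and $a=0.05$. By (3), every transfer in $\mathcal S_l$ is less than $0.103$. The average of the three injections in Example 3.1 is the transfer $(\sqrt2-1)/3>0.138$. Thus $\mathcal S_l$ is not convex, which answers the question in [6, Remark 7]. At this angle bound, Theorem 5.3 gives $G_n/n\to\varepsilon/\gamma\approx0.088$.

## VIII. Conclusion

We characterized the schedules that a lossless first-order network can carry cohesively under designed zero-mean fluctuations. For these schedules, line-wise and all-pair cohesiveness differ only by a network-independent factor. We also obtained the sharp asymptotic cut margin and the sharp asymptotic line-wise gain over constant injections. The constructions allow fluctuations at every bus. The corresponding limits when only some buses fluctuate remain open.

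## Appendix

**Proof of Lemma 3.1:** The set $\Delta_*$ is convex, symmetric and compact modulo $e_n$, and $\Phi$ is odd. Hence $\operatorname{conv}\mathcal S_*$ is a compact symmetric subset of $\mathcal C$.

*Statement A.* Suppose that a solution stays in $\Delta_*$. Summing (1) over the buses and integrating gives $e_n^TD\theta(T)=o(T)$. The angle differences are bounded, so $\theta(T)=o(T)$. Averaging (1) now gives

$$
p_o=\lim_{T\to\infty}\frac1T\int_0^T\Phi(\theta)\,dt\in\operatorname{conv}\mathcal S_* .
$$

Conversely, let $p_o=\sum_k\mu_k\Phi(\theta^k)$ be a finite convex combination with $\theta^k\in\Delta_*$. Let $\theta(t)$ visit these states in rounds. In round $j$ it rests at $\theta^k$ for time $j\mu_k$ and then moves linearly to the next state in unit time. This path stays in $\Delta_*$ and solves (1) with the zero-mean disturbance

$$
p=D\dot\theta+\Phi(\theta)-p_o . \tag{10}
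$$

*Statement B.* Write $p_o=s\sum_k\mu_k\Phi(\theta^k)$. For each $k$, move linearly from $0$ to $\theta^k$, rest for time $T_1\mu_k$, and return to $0$. Then make the same excursion to $-\theta^k$ without resting. Since $\Phi$ is odd, the moving parts contribute zero to $\int\Phi\,dt$.

Let $T_0>0$ be the total moving time, and choose $T_1$ so that $T_1/(T_0+T_1)=s$. Repeat the path periodically and define $p$ by (10). Increasing $T_0$ makes the frequencies as small as desired.

*Statement C.* We use the sector estimate of [1]. The deviation $\delta=\theta-\theta^\star$ satisfies

$$
d_i\dot\delta_i=-\sum_ja_{ij}\kappa_{ij}(t)(\delta_i-\delta_j),\qquad \kappa_{ij}=\operatorname{sinc}\Big(\frac{\delta_i-\delta_j}{2}\Big)\cos\Big(\theta_i^\star-\theta_j^\star+\frac{\delta_i-\delta_j}2\Big).
$$

Choose $r$ with $\|B_c^T\delta(0)\|_\infty<r<\pi-2\gamma$. While $\|B_c^T\delta\|_\infty\le r$, every line has

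$$
\kappa_{ij}\ge\kappa:=\operatorname{sinc}(r/2)\cos(\gamma+r/2)>0.
$$

Then $\max_i\delta_i$ cannot increase and $\min_i\delta_i$ cannot decrease, so the bound persists. The weighted mean $c=\sum_id_i\delta_i/\sum_id_i$ is constant, and $V=\frac12\sum_id_i(\delta_i-c)^2$ satisfies $\dot V\le-\kappa\,\delta^TBA_vB^T\delta$. Connectivity gives exponential decay. ∎

**Proof of Lemma 4.1:** Fix $x\in\mathbb R^n$ and $s\in\mathbb R$. Since $F(s+x_i)\in K$, there are independent random angles $\theta_i\in[-h,h]$ with $\mathbb Ee^{\mathrm i\theta_i}=F(s+x_i)$. Then

$$
\mathbb E\sin(\theta_i-\theta_j)=\operatorname{Im}\big(\overline{F(s+x_j)}F(s+x_i)\big).
$$

Averaging over $s$ shows that $g_F$ is realizable.

Let $F$ equal $e^{-\mathrm ih},1,e^{\mathrm ih}$ on successive thirds of its period. Then $g_F$ is odd, is linear between multiples of $2\pi/3$, and has $g_F(2\pi/3)=\beta$. Thus $g_F=\beta\tau$.

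For the last assertion we adapt the inversion that Krivine [14] used for the two-dimensional Grothendieck constant. Two integrations by parts give

$$
\tau(t)=\frac{9\sqrt3}{2\pi^2}\sum_{k\ge1}\frac{\chi(k)}{k^2}\sin kt . \tag{11}
$$

Let $\mu$ be the Möbius function. Since $\chi$ is completely multiplicative and the series converge absolutely,

$$
\sum_{j\ge1}\frac{\mu(j)\chi(j)}{j^2}\,\tau(jt)=\frac{9\sqrt3}{2\pi^2}\sin t .
$$

The absolute values of the coefficients on the left sum to

$$
\prod_{\ell\ne3\text{ prime}}(1+\ell^{-2})=\frac{9}{10}\cdot\frac{\zeta(2)}{\zeta(4)}=\frac{27}{2\pi^2}.
$$

Multiplying the identity by $2\pi^2\beta/27$ shows that $(\beta/\sqrt3)\sin t$ is realizable. ∎

**Proof of Lemma 4.2:** Statement A uses the subharmonic-function method for conjugate functions, as in [17]. Statement B uses Lewy's change of variables [18].

*Statement A.* Shrinking $F$ towards an interior point of $K$ multiplies every $b_k$ by the same factor, which can be arbitrarily close to one. We may thus assume that the harmonic extension of $F$ to the unit disk takes values in $\operatorname{int}K$.

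Write this extension as $F=\hat F(0)+F_++\overline{F_-}$, where $F_\pm$ are holomorphic and vanish at $0$. Its Jacobian matrix $J$ satisfies $\det J=|F_+'|^2-|F_-'|^2$. Put $H=(\nabla^2v)\circ F$ and

$$
W=2\,v\circ F-|F_+|^2+|F_-|^2 .
$$

Since $F$ is harmonic, the Laplacian of $W$ equals

$$
2\operatorname{tr}(J^THJ)-4\det J\ \ge\ 4\sqrt{\det(J^THJ)}-4\det J\ \ge\ 0, \tag{12}
$$

where we used $H\succ0$ and $\det H=1$. Hence the mean of $W$ on the circle of radius $r$,

$$
\langle W\rangle_r=2\langle v\circ F\rangle_r-\sum_kb_kr^{2k}, \tag{13}
$$

is nondecreasing in $r$. As $-m\le v\le0$, we get $\sum_kb_k(r^{2k}-\nu^k)\le2m$ for $\sqrt\nu<r<1$. The $b_k$ are absolutely summable, so we may let $r\to1$.

*Statement B.* By convexity of $v$, the map $z\mapsto z+\nabla v(z)$ is injective on $\operatorname{int}K$. Its derivative $I+\nabla^2v$ is positive definite. It is therefore a diffeomorphism onto a simply connected domain $\Omega$.

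The inverse map $Z$ has derivative $(I+\nabla^2v)^{-1}$. This matrix is symmetric, and it has trace one because $\det\nabla^2v=1$. Thus $Z$ has zero curl and constant divergence, and so it is harmonic. It is also bounded and nonconstant, so $\Omega\ne\mathbb C$.

Choose a Riemann map $\varphi$ from the unit disk onto $\Omega$ such that $Z(\varphi(0))$ minimizes $v$. Then $F=Z\circ\varphi$ is a bounded harmonic homeomorphism onto $\operatorname{int}K$. It is the harmonic extension of its radial boundary values, which form a waveform.

For this $F$, the matrix $J$ is $(I+H)^{-1}$ times a positive multiple of a rotation. Since

$$
H(I+H)^{-2}=(2+\operatorname{tr}H)^{-1}I,
$$

the matrix $J^THJ$ is scalar, and $\det J>0$. Equality holds throughout (12), so (13) is constant and equals $W(0)=-2m$.

Finally, $v\circ F\to0$ uniformly as $r\to1$, because the preimage under $F$ of each compact subset of $\operatorname{int}K$ is compact. Letting $r\to1$ in (13) gives $\sum_kb_k=2m$.

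*Statement C.* Apply Statement A with $\nu=0$ to the three-level waveform. By (11),

$$
2m\ge\frac{9\sqrt3}{2\pi^2}\Big(1-\frac14+\frac1{16}-\frac1{25}\Big)\beta>0.6\,\beta .
$$

For the upper bound, $K$ lies in the ellipse $E\le1$, where

$$
E(x,y)=\frac{(x-\cos h)^2}{(1-\cos h)^2}+\frac{y^2}{\sin^2h}.
$$

Indeed, on the arc $y^2=1-x^2$, the function $E$ is a convex quadratic in $x$ that equals one at $x=\cos h$ and at $x=1$. The solution of (6) on this ellipse is $\frac12\sin h\,(1-\cos h)(E-1)$, whose depth is $3\beta/4$. The proof of Statement A applies with the ellipse in place of $K$. Applying it to the waveform of Statement B gives $m\le3\beta/4$. ∎

**Proof of Lemma 5.1:** The function $(t+\gamma)\cos t-\sin t-\sin\gamma$ is positive at $0$ and negative at $\gamma$. Its derivative $-(t+\gamma)\sin t$ is negative in between. This gives $t_\star$, and the defining equation shows that $\alpha>0$.

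The odd function $\sin t-\alpha t$ increases from $0$ to $\varepsilon$ on $[0,t_\star]$ and decreases to $-\varepsilon$ on $[t_\star,\gamma]$. This proves (7) and the equality cases. Averaging (7) over $t=h,h,-2h$ gives $\beta\le\varepsilon$.

Let $X$ be the zero-mean random variable with values $t_\star$ and $-\gamma$. Then

$$
\varepsilon=\mathbb E\sin X=\mathbb E(\sin X-X\cos h).
$$

On $[-\gamma,\gamma]$, the function $\sin t-t\cos h$ is largest at $t=h$ or $t=-2h$. Its values there are $\sin h-h\cos h$ and $2\cos h\,(h-\sin h)$. Both are at most $h^3/3=\gamma^3/24$. ∎
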